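# Certifying ε-equilibria in stochastic games with private datasets: a square-root law

Claude

*Autonomous unpublished manuscript*

**Keywords:** Data-driven methods; Stochastic Nash games; Private data; Sample complexity

**Abstract.** We study strongly monotone stochastic games in which each of $N$ agents controls $d$ variables and averages its cost over its own $s$ samples. All samples are independent and come from the same unknown distribution. With one common dataset, the sampled equilibrium has error $O(1/\sqrt s)$ whatever the size of the game. We show that private datasets introduce a threshold at $s\approx d\sqrt N$. A polylogarithmic factor above it, every sampled equilibrium admits a distribution-free $O(1/\sqrt s)$ certificate, although uniform convergence of the game mapping can require order $dN$ samples. A subpolynomial factor below it, there are games with many agents and condition number arbitrarily close to one whose unique sampled equilibrium has a larger true residual than the one computed from a single common sample. The extragradient method converges to that point.

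## 1. Introduction

In a stochastic generalized Nash equilibrium problem (SGNEP), each agent minimizes an expected cost that depends on the decisions of the others. When the distribution is unknown and data are scarce, a natural approach is to replace expectations by sample averages and run an equilibrium seeking scheme, such as the extragradient (EG) method (Korpelevich, 1976). One must then certify how close the result is to a stochastic generalized Nash equilibrium (SGNE).

Fabiani and Franci (2026a, 2026b) approach this question through algorithmic stability. Martin et al. (2026) obtain residual certificates that vanish with the sample size, and related bounds hold for saddle points and variational inequalities (Farnia & Ozdaglar, 2021; Zhang et al., 2021; Zhao et al., 2024). In these works a *single* dataset defines the whole game mapping. Fabiani and Franci (2026a, §3.1) treat this as a simplification and suggest that their analysis extends to local datasets.

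Competing agents, however, seldom share their records. We therefore ask: *does it matter that the agents use the same samples, when all of them sample the same distribution?*

The difficulty is that taking different blocks from different monotone mappings need not give a monotone mapping. Pantazis et al. (2023) discuss this effect for distributionally robust games with private data. Their equilibrium bounds use Lipschitz dependence on the uncertainty $\xi$, and their rate deteriorates with its dimension. Classical covering arguments (Shapiro et al., 2009) avoid this, but involve the dimension of the whole game.

We identify the relevant sample size, which is neither constant nor proportional to that dimension. If agent $i$ controls $n_i$ variables, set
$$\nu:=\Big(\sum_{i=1}^N n_i^2\Big)^{1/2},$$
so that $\nu=d\sqrt N$ when all $n_i=d$. For a fixed condition number, we prove the following.

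1. If $s\ge\nu\,\mathrm{polylog}(\nu)$, every equilibrium of the sampled game has true residual $O(1/\sqrt s)$ with high confidence (Theorem 1). This includes games with log-barriers. For unconstrained games, a similar condition certifies the EG iterates (Theorem 2).
2. The order $d\sqrt N$ cannot be lowered by more than a factor $(Nd)^{o(1)}$, provided $d\ge2$ and $N\ge\ln^4(Nd)$. The gap is polylogarithmic when $d\ge\ln^3(Nd)$ (Theorem 3).

To our knowledge, both the obstruction and the matching certificate are new. Table 1 summarizes the comparison.

**Table 1.** Guarantees for $N$ agents with $d$ variables and $s$ samples each. Constants and subpolynomial factors are omitted.

| | Common data (Remark 1) | Pantazis et al. (2023) | Uniform convergence (Remark 2) | This paper |
|---|---|---|---|---|
| Datasets | common | private | private | private |
| Error | $s^{-1/2}$ | $s^{-1/\max\{\dim\xi,2\}}$ | $(dN/s)^{1/2}$ | $s^{-1/2}$ |
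| Requirement | none | Lipschitz in $\xi$ | $s\gtrsim dN$ | $s\gtrsim d\sqrt N$, tight |

The upper bound builds on the principle that short transcripts cannot overfit (Dwork et al., 2015). An arbitrary equilibrium comes with no transcript, and our main step is to construct one. The lower bound uses packings as in Feldman (2016), together with the idea of writing a dataset into the decision vector, used for gradient descent by Schliserman et al. (2024). Those constructions concern nonsmooth convex minimization. Here the mappings are Lipschitz and strongly monotone, and the error is amplified by the use of separate datasets.

### 1.1. Concentration and packing results

We use the following consequence of the Bennett–Bernstein inequality in Hilbert spaces.

**Lemma 1** (Pinelis, 1994, Th. 3.4). *Let $Z_1,\dots,Z_m$ be independent zero-mean vectors in a Euclidean space, with $\|Z_j\|\le a$ and $\sum_j\mathbb E\|Z_j\|^2\le b^2$. Then, for $t>0$,*
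$$\Pr\Big\{\big\|\textstyle\sum_jZ_j\big\|>b\sqrt{2t}+at\Big\}\le2e^{-t}.$$

We also need two standard geometric facts.

**Lemma 2.** *(i) The set $\{\pm D^{-1/2}\}^D$ contains at least $e^{D/8}$ points at mutual distance at least $1$.*

*(ii) Let $P$ be a finite set of points at mutual distance at least $r$, and let $V$ be a vector-valued function on $P$ with $\|V\|\le Y$. Then*
$$\psi(y):=\sum_{w\in P}\max\{0,\,1-2\|y-w\|/r\}\,V(w)$$
*extends $V$, is bounded by $Y$, and is $(2Y/r)$-Lipschitz.*

**Proof.** (i) By Hoeffding's inequality, at most a fraction $e^{-D/8}$ of the set has inner product above $1/2$ with a given point. A maximal $1$-separated family therefore has at least $e^{D/8}$ elements. (ii) The summands are bounded by $Y$, are $(2Y/r)$-Lipschitz, and vanish outside pairwise disjoint open balls. Splitting a segment at the boundaries of these balls gives the Lipschitz bound. □

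### 1.2. Notation and operator-theoretic definitions

We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean norm, $\mathbf e_j$ for the $j$th coordinate vector, and $\operatorname{col}(\cdot)$ for stacking. A subscript $i$ selects the block of agent $i$. A mapping $F$ is $\mu$-strongly monotone if $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$. If it is also $\kappa$-Lipschitz, then $\mathrm{Id}-\gamma F$ is Lipschitz with constant $(1-2\gamma\mu+\gamma^2\kappa^2)^{1/2}$.

## 2. Problem formulation

We first recall the barrier formulation of an SGNEP, and then introduce private datasets.

### 2.1. Stochastic generalized Nash equilibrium problems

Agent $i\in[N]$ chooses $x_i\in\mathbb R^{n_i}$ to minimize $\mathbb E[f_i(x,\xi)]+\phi(x)$. Here $x=\operatorname{col}((x_i)_i)\in\mathcal X\subseteq\mathbb R^n$, $n=\sum_in_i$, and $\xi\in\Xi$ has unknown distribution $\mathbb P$. Note that $N\le n\le\nu^2$ and $n_i\le\nu\le n$.

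**Standing Assumption 1.** *Either the game is unconstrained, with $\mathcal X=\mathbb R^n$ and $\phi=0$, or $\mathcal X=\{x:g_j(x)\le0\ \forall j\}$ is compact and strictly feasible, for finitely many convex $C^2$ functions $g_j$. In the latter case $\phi=-\varrho\sum_j\ln(-g_j)$ at strictly feasible points and $\phi=+\infty$ elsewhere, with $\varrho>0$.*

Let $\Omega:=\operatorname{dom}\phi$, and define
$$O(x,\xi):=\operatorname{col}\big((\nabla_{x_i}f_i(x,\xi))_i\big),\qquad \mathbb F(x):=\mathbb E[O(x,\xi)],\qquad \mathbb B:=\mathbb F+\nabla\phi .$$

**Standing Assumption 2.** *Each $f_i$ is convex and $C^1$ in $x_i$, and both $f_i$ and $O$ are measurable and integrable in $\xi$. There are $\mu,\kappa,M>0$ such that, for every $\xi\in\Xi$:*

*(i) $O(\cdot,\xi)$ is $\mu$-strongly monotone and $\kappa$-Lipschitz on $\mathcal X$;*

*(ii) $\|O(x,\xi)-\mathbb F(x)\|\le M$ for all $x\in\mathcal X$.*

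No bound is imposed on $\nabla\phi$, which blows up at the boundary. Our upper bounds use strong monotonicity only for $\mathbb F$, while our lower bound satisfies the full assumption.

**Lemma 3.** *The mapping $\mathbb B:\Omega\to\mathbb R^n$ is a bijection, and $\mathbb B^{-1}$ is $(1/\mu)$-Lipschitz.*

**Proof.** Fix $u\in\mathbb R^n$ and $\gamma=\mu/\kappa^2$. The mapping $x\mapsto\operatorname{prox}_{\gamma\phi}(x-\gamma\mathbb F(x)+\gamma u)$ is a contraction of $\mathcal X$. Its fixed point lies in $\Omega$ and solves $\mathbb B(x)=u$. Strong monotonicity of $\mathbb B$ gives the remaining claims. □

As in Fabiani and Franci (2026a), the target is the equilibrium $x^\star:=\mathbb B^{-1}(0)$ of the barrier game, and accuracy is measured through
$$\mathrm{SGNE}_\varepsilon:=\{x\in\Omega:\|\mathbb B(x)\|\le\varepsilon\}.$$
Every point of this set is within $\varepsilon/\mu$ of $x^\star$.

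### 2.2. A framework with private datasets

Agent $i$ holds $\mathcal D_i=(\xi_i^{(1)},\dots,\xi_i^{(s)})$, and all $Ns$ samples are independent with law $\mathbb P$. The sampled mappings are
$$\hat F_i(x):=\frac1s\sum_{t=1}^sO_i(x,\xi_i^{(t)}),\qquad \hat B:=\hat F+\nabla\phi .$$
An *empirical equilibrium* is a zero of $\hat B$, that is, a Nash equilibrium of the sampled game.

**Remark 1.** If instead all agents use one common dataset, then $\hat B$ is $\mu$-strongly monotone. Its zero $\hat x$ satisfies $\|\hat x-x^\star\|\le\|\hat B(x^\star)\|/\mu$, which is of order $M/(\mu\sqrt s)$ by Lemma 1. Moreover, $\|\mathbb B(\hat x)\|=\|\mathbb F(\hat x)-\hat F(\hat x)\|\le M$, even for $s=1$.

**Remark 2.** Uniform convergence of $\hat F$ can require order $n-n_1$ samples. Let $s\le(n-n_1)/12$ and let $\xi$ be uniform on $[2s]$. By Lemma 2(i), we can assign $1$-separated unit vectors $w_E\in\mathbb R^{n-n_1}$ to the $s$-element sets $E\subset[2s]$. Use Lemma 2(ii) to extend $w_E\mapsto\frac14(2\cdot\mathbf 1_{\{\xi\in E\}}-1)\mathbf e_1$ to a zero-mean mapping $\psi(\cdot,\xi)$ of $x_{-1}=(x_2,\dots,x_N)$. The oracle $O_1=x_1-\psi(x_{-1},\xi)$, $O_i=x_i$ for $i>1$, meets our assumptions. For every dataset, $\|\hat F-\mathbb F\|=1/4$ at $x_{-1}=w_E$ whenever $E$ contains all samples in $\mathcal D_1$.

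## 3. SGNE seeking with private data

We first prove a result on fixed points of random mappings with independent blocks. We then apply it to empirical equilibria and to EG trajectories.

### 3.1. Fixed points of mappings with independent blocks

Let $h:\mathbb R^n\times\Xi\to\mathbb R^n$ be measurable. Suppose that, for some $\Lambda\ge1$ and all $u,v,\xi$,
$$\mathbb E[h(u,\xi)]=0,\qquad\|h(u,\xi)\|\le M,\qquad\|h(u,\xi)-h(v,\xi)\|\le\Lambda\|u-v\|.\tag{1}$$
Define
$$\Phi_i(u):=\frac1s\sum_{t=1}^sh_i(u,\xi_i^{(t)}),\qquad A:=128\Lambda^2\nu,\qquad p:=\lceil\log_2(2A)\rceil\ge8.\tag{2}$$

The idea is to reconstruct a fixed point of $\Phi$ by a rounded iteration, in which agents with unusually large sampling errors are told their own block. Counting the possible instructions shows that, if any agent needs this help, many more will need it a few steps later. Since the number of agents is finite, none can need it at the first step.

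**Lemma 4.** *Let $s\ge3Ap^3$ and $r>0$. With probability at least $1-\exp(3p^3/4-s/(4A))$, every $u$ such that*
$$\|u\|\le r,\qquad\|u-\Phi(u)\|\le2^{-p^2}r/6\tag{3}$$
*satisfies $\|\Phi(u)-\Phi(0)\|\le r/6$.*

**Proof.** Put $T=p^2$, $r_k=2^{-k}r$, $\tau_i=n_i/A$, and $n(S)=\sum_{i\in S}n_i$ for $S\subseteq[N]$.

*Step 1: deviations.* For $a,b\in\mathbb R^n$ define
$$\sigma_i(a,b):=\big(\mathbb E\|h_i(a,\xi)-h_i(b,\xi)\|^2\big)^{1/2},$$
$$\Delta_i(a,b):=\|\Phi_i(a)-\Phi_i(b)\|-\sqrt{2\tau_i}\,\sigma_i(a,b).$$
By (1), $\sum_i\sigma_i(a,b)^2\le\Lambda^2\|a-b\|^2$. Since $2\tau_i\le1$, the function $\Delta_i(\cdot,b)$ is $2\Lambda$-Lipschitz. For fixed $a,b$, Lemma 1 with $t=s\tau_i$ gives
$$\Pr\{\Delta_i(a,b)>\Lambda\tau_i\|a-b\|\}\le2e^{-sn_i/A}.\tag{4}$$

*Step 2: scripted runs.* Let $\mathcal N_i$ be a $1/(6\sqrt N)$-net of the ball of radius $2$ in $\mathbb R^{n_i}$, with
$$|\mathcal N_i|\le(1+24\sqrt N)^{n_i}\le2^{pn_i}.$$
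Let $Q_i:\mathbb R^{n_i}\to\mathcal N_i$ return a nearest point, with ties broken in a fixed order.

A *script* for a nonempty $S\subseteq[N]$ is a choice of $q_i^k\in\mathcal N_i$ for $i\in S$ and $0\le k<T$. There are at most $2^{p^3n(S)}$ scripts. The *run* of a script starts from $v^0=0$ and obeys
$$v_i^{k+1}=v_i^k+r_k\begin{cases}q_i^k,&i\in S,\\ Q_i\big((\Phi_i(v^k)-v_i^k)/r_k\big),&i\notin S.\end{cases}$$
Call $i\in S$ *exposed* if, for some $0\le j\le T-p$,
$$\Delta_i(v^{j+p},v^j)>\Lambda\tau_i\|v^{j+p}-v^j\|.$$

The run of a fixed script depends only on the datasets of agents outside $S$. Conditionally on these datasets, the agents in $S$ are exposed independently. By (4), agent $i$ is exposed with probability at most $\zeta^{n_i}$, where $\zeta:=2p^2e^{-s/A}\le1$. Hence the exposed set $E$ has $n(E)>n(S)/4$ with probability at most $2^{n(S)}\zeta^{n(S)/4}$.

Let $\mathcal E$ be the event that $n(E)\le n(S)/4$ for every $S$ and every script. Put $z:=2^{1+p^3}\zeta^{1/4}$. Since $N\le4^p$ and $p\ge8$,
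$$2Nz\le2^{p^3+2p+2}(2p^2)^{1/4}e^{-s/(4A)}\le e^{3p^3/4-s/(4A)}\le1.$$
Therefore
$$\Pr(\mathcal E^c)\le\sum_{S\ne\emptyset}z^{n(S)}\le(1+z)^N-1\le2Nz.$$
From now on we fix datasets in $\mathcal E$ and any $u$ satisfying (3).

*Step 3: reconstructing $u$.* We construct $w^0=0,w^1,\dots,w^T$ with $\|w^k-u\|\le r_k$. Given $w^k$, say that agent $i$ is *flagged at step $k$* if $\Delta_i(u,w^k)>3\Lambda\tau_ir_k$. The other agents satisfy
$$\Big(\sum_{i\text{ not flagged}}\|\Phi_i(u)-\Phi_i(w^k)\|^2\Big)^{1/2}\le\Big(\Lambda\sqrt{\frac{2\nu}A}+\frac{3\Lambda\nu}A\Big)r_k\le\frac{r_k}6,\tag{5}$$
because $\max_i\tau_i\le(\sum_i\tau_i^2)^{1/2}=\nu/A$. This is the step that produces $\nu$.

Set $y_i=u_i$ if $i$ is flagged at step $k$, and $y_i=\Phi_i(w^k)$ otherwise. By (3) and (5), $\|y-u\|\le r_k/3$, and so $\|y_i-w_i^k\|\le2r_k$. Define
$$w_i^{k+1}:=w_i^k+r_kQ_i\big((y_i-w_i^k)/r_k\big).$$
The total rounding error is at most $r_k/6$. Thus $\|w^{k+1}-u\|\le r_k/2=r_{k+1}$.

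*Step 4: no agent is flagged at step zero.* Let $S_k$ contain the agents flagged at some step $j\le k$. We claim that
$$n(S_k)\le n(S_{k+p})/4\qquad(0\le k\le T-p).\tag{6}$$
We may assume that $S:=S_{k+p}$ is nonempty. Give it the script $q_i^j=(w_i^{j+1}-w_i^j)/r_j$. Agents outside $S$ are not flagged up to step $k+p$, so the run satisfies $v^j=w^j$ for $j\le k+p$.

Suppose that $i$ is flagged at a step $j\le k$. Since $2^{1-p}\le1/A\le\tau_i$,
$$\Delta_i(w^{j+p},w^j)>3\Lambda\tau_ir_j-2\Lambda2^{-p}r_j\ge2\Lambda\tau_ir_j\ge\Lambda\tau_i\|w^{j+p}-w^j\|.$$
Every agent of $S_k$ is thus exposed, and (6) follows from $\mathcal E$.

Applying (6) $p$ times gives $n(S_0)\le4^{-p}n<1$. Hence $S_0$ is empty, and (5) with $k=0$ is the assertion. □

**Proposition 1.** *Let $\delta\in(0,1)$, $\ell:=\ln(4/\delta)$, $s\ge8A(p^3+\ell)$ and $\varepsilon:=3M\sqrt{\ell/s}$. With probability at least $1-\delta$, for every $u\in\mathbb R^n$,*
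$$\|u-\Phi(u)\|\le2^{-p^2}\varepsilon/3\quad\Longrightarrow\quad\|u\|\le\varepsilon .$$

**Proof.** The vector $\Phi(0)$ is a sum of $Ns$ independent zero-mean vectors, each of norm at most $M/s$, with total variance at most $M^2/s$. By Lemma 1, with probability at least $1-\delta/2$,
$$\|\Phi(0)\|\le M\sqrt{2\ell/s}+M\ell/s\le\varepsilon/2 .$$

Apply Lemma 4 to all radii $r=2^j\varepsilon$ with $j$ an integer and $2\le2^j\le\sqrt{Ns}$. Since $\sqrt{Ns}=\sqrt{NA}\sqrt{s/A}\le4^pe^{s/(8A)}$, the total failure probability is at most $\exp(p^3-s/(8A))\le\delta/2$.

On the intersection of these events, suppose that $u$ satisfies the premise and $\|u\|>\varepsilon$. Each block of $\Phi$ has norm at most $M$, so $\|u\|\le M\sqrt N+\varepsilon\le\varepsilon\sqrt{Ns}/2$. One of the chosen radii therefore satisfies $r/2<\|u\|\le r$, and (3) holds for it. Then
$$\|u\|\le\|u-\Phi(u)\|+\|\Phi(u)-\Phi(0)\|+\|\Phi(0)\|<\frac\varepsilon6+\frac{\|u\|}3+\frac\varepsilon2 ,$$
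which contradicts $\|u\|>\varepsilon$. □

### 3.2. A computable bound for ε-SGNE

Taking the true residual $u=\mathbb B(x)$ as the variable turns empirical equilibria into fixed points of the above kind.

**Theorem 1.** *Fix $\delta\in(0,1)$, and let $A=512(\kappa/\mu)^2\nu$ and $p=\lceil\log_2(2A)\rceil$. Suppose that $s\ge8A(p^3+\ln(4/\delta))$, and set*
$$\varepsilon:=3M\sqrt{\frac{\ln(4/\delta)}s}.\tag{7}$$
*An empirical equilibrium exists for every realization of the data. With probability at least $1-\delta$, every $x\in\Omega$ such that $\|\hat B(x)\|\le2^{-p^2}\varepsilon/3$ belongs to $\mathrm{SGNE}_\varepsilon$. In particular, all empirical equilibria do.*

**Proof.** Define
$$h(u,\xi):=\mathbb F(\mathbb B^{-1}(u))-O(\mathbb B^{-1}(u),\xi).$$
By Lemma 3, condition (1) holds with $\Lambda=2\kappa/\mu$. For $u=\mathbb B(x)$ we have
$$u-\Phi(u)=\mathbb B(x)-\mathbb F(x)+\hat F(x)=\hat B(x).$$
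The mapping $\Phi$ is continuous and bounded, so Brouwer's theorem gives an empirical equilibrium. Proposition 1 gives the certificate. □

The test on $\hat B(x)$ can be applied to the output of any solver. The size and conditioning of the game affect only the threshold on $s$ and the tolerance. They do not appear in (7), and the barrier parameter appears nowhere. The constants have not been optimized.

### 3.3. The extragradient method

For unconstrained games we can also certify the EG iterates in advance, without assuming that they converge.

**Algorithm 1: EG with private datasets.** Given $x^0$ and $\gamma>0$, at iteration $k$ each agent $i$

1. observes $x^k$ and sets $y_i^k=x_i^k-\gamma\hat F_i(x^k)$;
2. observes $y^k$ and sets $x_i^{k+1}=x_i^k-\gamma\hat F_i(y^k)$.

**Theorem 2.** *Let the game be unconstrained and $0<\gamma\le\mu/(8\kappa^2)$. There is a constant $C$, depending only on $\kappa/\mu$ and $\gamma\mu$, with the following property. Fix $R\ge0$ and $\delta\in(0,1)$, and put $\bar\ell:=\ln\big(ns(3+\mu R/M)/\delta\big)$. If $s\ge C\nu\bar\ell^5$, then with probability at least $1-\delta$,*
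$$\|x^K-x^\star\|\le12\varepsilon/\mu,\qquad\text{and hence}\qquad x^K\in\mathrm{SGNE}_{12\kappa\varepsilon/\mu},$$
*simultaneously for all $K\ge C\bar\ell^2$ and all $x^0$ with $\|x^0-x^\star\|\le R$. Here $\varepsilon$ is as in (7).*

**Proof.** We apply Proposition 1 to a window of consecutive sampling errors.

*Step 1: EG with inputs.* Consider the system
$$y=x-\gamma\mathbb F(x)+\gamma a,\qquad x^+=x-\gamma\mathbb F(y)+\gamma b,\tag{8}$$
with input $u=(a,b)$. Algorithm 1 corresponds to $u^k=(e(x^k),e(y^k))$, where $e:=\mathbb F-\hat F$. Let $\mathrm D$ denote the difference between two solutions of (8).

If the inputs agree, then $\mathrm Dy=\mathrm Dx-\gamma\mathrm D\mathbb F(x)$, so $\frac78\|\mathrm Dx\|\le\|\mathrm Dy\|\le\|\mathrm Dx\|$. Hence
$$\begin{aligned}\|\mathrm Dx^+\|^2&=\|\mathrm Dx\|^2-2\gamma\langle\mathrm D\mathbb F(y),\mathrm Dy+\gamma\mathrm D\mathbb F(x)\rangle+\gamma^2\|\mathrm D\mathbb F(y)\|^2\\&\le\big(1-\tfrac{49}{32}\gamma\mu+3\gamma^2\kappa^2\big)\|\mathrm Dx\|^2\le(1-\gamma\mu)\|\mathrm Dx\|^2 .\end{aligned}$$
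Put $\beta:=\gamma\mu/4$. For general inputs, the triangle inequality then gives
$$\|\mathrm Dx^+\|\le(1-2\beta)\|\mathrm Dx\|+2\gamma\|\mathrm Du\|,\qquad\|\mathrm Dy\|\le\|\mathrm Dx\|+\gamma\|\mathrm Du\|.\tag{9}$$

For sequences of length $W$, let $\|v\|_*^2:=\sum_{j=0}^{W-1}w^{2(W-1-j)}\|v^j\|^2$ with $w:=1-\beta$. We iterate (9) and use $\sum_{j\ge0}((1-2\beta)/w)^j=w/\beta$. Young's convolution inequality gives $\|\mathrm Dx\|_*\le w^W\|\mathrm Dx^0\|/\beta+8\|\mathrm Du\|_*/\mu$, and therefore
$$\|(\mathrm Dx,\mathrm Dy)\|_*\le\frac{2w^W}\beta\|\mathrm Dx^0\|+\frac{17}\mu\|\mathrm Du\|_* .\tag{10}$$
The Cauchy–Schwarz inequality similarly gives
$$\|\mathrm Dx^W\|\le w^W\|\mathrm Dx^0\|+2\gamma\beta^{-1/2}\|\mathrm Du\|_* .\tag{11}$$

*Step 2: a fixed-point problem.* For an input sequence $u$ of length $W$, let $(x^j(u),y^j(u))_{j<W}$ solve (8) from $x^\star$. Let $h(u,\xi)$ list the values of $\mathbb F-O(\cdot,\xi)$ at these $2W$ points. The norm $\|\cdot\|_*$ is Euclidean after a diagonal rescaling, and agent $i$ now owns $2Wn_i$ coordinates.

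By (10), condition (1) holds with $\Lambda=34\kappa/\mu$ and with $M\sqrt{2/\beta}$ in place of $M$. We can thus use Proposition 1 with $A=256\Lambda^2W\nu$, the corresponding $p$, and accuracy $\varepsilon':=\varepsilon\sqrt{2/\beta}$.

The mapping $e$ is bounded by $M\sqrt N$ and is $2\kappa\sqrt N$-Lipschitz. By (9), all iterates of Algorithm 1 satisfy $\|x^k-x^\star\|\le R':=R+4M\sqrt{2N}/\mu$. We choose $W$ such that
$$4\kappa\sqrt N\,w^WR'/\beta\le2^{-p^2}\varepsilon'/3,\qquad w^WR'\le\varepsilon/(2\mu).\tag{12}$$
Since $\ln(\mu R'/\varepsilon)=O(\bar\ell)$ and $p=O(\bar\ell+\ln W)$, we can take $W=\lceil C_1\bar\ell^2\rceil$, with $C_1$ depending only on $\kappa/\mu$ and $\gamma\mu$. For $C$ large enough, $s\ge C\nu\bar\ell^5$ implies the sample condition of Proposition 1, and $K\ge C\bar\ell^2$ implies $K\ge W$.

*Step 3: conclusion.* Work on the event of Proposition 1. Given $x^0$ and $K\ge W$, let $u=(u^{K-W},\dots,u^{K-1})$ be the actual inputs. Then $u$ lists the values of $e$ along the solution of (8) started at $x^{K-W}$. In turn, $\Phi(u)$ lists them along the solution with the same inputs started at $x^\star$.

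By (10) and (12), $\|u-\Phi(u)\|_*\le2^{-p^2}\varepsilon'/3$, so $\|u\|_*\le\varepsilon'$. Comparing with the constant solution $x^\star$ through (11),
$$\|x^K-x^\star\|\le\frac\varepsilon{2\mu}+\frac{2\sqrt2\,\gamma\varepsilon}\beta\le\frac{12\varepsilon}\mu.\qquad\square$$

**Remark 3.** We do not use the contraction condition of Fabiani and Franci (2026a, Lemma 3), namely $(1+\gamma\kappa)\sqrt{1-2\gamma\mu+\gamma^2\kappa^2}+\gamma\kappa<1$, because it cannot hold when $\mu\le\kappa$. This is clear if $\gamma\kappa\ge1$. Otherwise the square root is at least $1-\gamma\kappa$, and the left-hand side is at least $1+\gamma\kappa(1-\gamma\kappa)$.

## 4. An example attaining the threshold

We now show that a sample condition of order $d\sqrt N$ is needed, even for almost perfectly conditioned games.

**Theorem 3.** *For every $\theta\in(0,1)$ there is $n_0$ with the following property. Let $d\ge2$, $n=Nd\ge n_0$, $\lambda:=\ln n$ and $N\ge\lambda^4$. Suppose that*
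$$1\le s\le\frac{d\sqrt N}\omega,\qquad\omega:=\begin{cases}\lambda^4,&d\ge\lambda^3,\\ \lambda^{\sqrt\lambda},&d<\lambda^3.\end{cases}\tag{13}$$
*Then there is an unconstrained game with $n_i=d$, $\mu=1-\theta$, $\kappa=1+\theta$ and $M=2$ such that:*

*(i) for all datasets the empirical equilibrium $\hat x$ is unique, and Algorithm 1 converges to it from every $x^0$, for every $\gamma\in(0,1)$;*

*(ii) with probability at least $1-1/n$, both $\|\mathbb B(\hat x)\|\ge3$ and $\|\hat x-x^\star\|\ge3$.*

In both cases $\omega=n^{o(1)}$. By Remark 1, a single common sample gives residual at most $2$ in the same game.

The mechanism is as follows. Each agent's decision reveals about $k\approx d$ of its samples, at a very small amplitude. The game then pushes each of $m$ agents only on that agent's revealed samples. A realization of $\xi$ pushes at most one of them, so the Lipschitz constant pays for only one push. In the sampled game all $m$ are pushed together, which produces a gain of order $\theta k\sqrt m/s$. When this exceeds one, a few layers amplify the signal to order one.

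**Proof.** Put $b=\lfloor d/2\rfloor$, $H=\lceil10\lambda\rceil$ and $q=n^5$, and note that $s\le n$. Appendix A provides positive integers $k\le\min\{s,b\}$, $L$, $\eta$, $m$ and a real $\Gamma\ge2$ such that
$$H(L+1)m\eta^L\le N,\qquad56kL\lambda\le b\eta,\qquad\Gamma^L\ge n^7,\tag{14}$$
$$12\,\Gamma s\sqrt H\le\theta k\sqrt m.\tag{15}$$

Let $\xi=(j,v)$ be uniform on $\Xi=[s]\times[q]$. We call $j$ its *bin* and $v$ its *label*. The costs are
$$f_i(x,\xi)=\tfrac12\|x_i\|^2-\langle x_i,G_i(x,\xi)\rangle ,$$
where $G_i$ will not depend on $x_i$. Thus $O(x,\xi)=x-G(x,\xi)$. Empirical equilibria solve $x=\hat G(x)$, where $\hat G_i$ averages $G_i$ over $\mathcal D_i$.

Arrange agents in layers $l=0,\dots,L$. Layer $l$ has $m_l:=m\eta^{L-l}$ *cells* of $H$ agents each, which is possible by (14). Any remaining agents have $G_i=0$.

Split $x_i=(a_i,z_i)\in\mathbb R^{d-b}\times\mathbb R^b$. Let $a$ collect the $a_i$ of layers $1,\dots,L$, and let $z^l$ collect the $z_i$ of layer $l$. Let $\Sigma_l(z^l)\in\mathbb R^{bm_l}$ list the sums of the $z_i$ over each cell of layer $l$. This linear map has norm $\sqrt H$. We write $G^a$ and $G^l$ for the components of $G$ corresponding to $a$ and $z^l$. All other components are zero.

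*Step 1: revealing samples.* Let $\alpha:=1/(4q\sqrt N)$. For agents in layers $1,\dots,L$, set
$$G_i^a(x,(j,v)):=\begin{cases}\alpha(q+v)\mathbf e_j,&j\le k,\\0,&j>k.\end{cases}$$
Then $\|G^a\|\le1/2$, and $\hat a:=\hat G^a$ depends only on the data. Its entries are integer multiples of $\alpha/s$.

Call a sample of agent $i$ *isolated* if its bin is at most $k$ and contains no other sample of that agent. For $j\le k$, the $j$th entry of $(s/\alpha)\hat a_i$ lies in $(q,2q]$ exactly when bin $j$ holds one sample. In that case the entry gives its label. Hence $\hat a$ determines all isolated samples.

Call an agent *rich* if it has at least $k':=\lceil k/6\rceil$ isolated samples. The number of isolated samples is at most $k$ and has mean $k(1-1/s)^{s-1}\ge k/e$. An agent is therefore rich with probability at least $\frac65(\frac1e-\frac16)>\frac15$.

Call the data *favourable* if all $Ns$ labels are distinct and every cell of layers $1,\dots,L$ contains a rich agent. This fails with probability at most
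$$(Ns)^2/(2q)+N(4/5)^H\le1/n.$$

*Step 2: encoding them.* A *record* for a cell $c$ is a pair $(i_c,E_c)$, where $i_c$ is an agent of $c$ and $E_c\subset\Xi$ has $k'$ elements. For $1\le l\le L$, let $\Pi_l$ be the set of lists that give one record to each cell of layers $l,\dots,L$, with pairwise disjoint sets $E_c$. Let $\Pi_{L+1}$ contain only the empty list. For $\pi\in\Pi_l$, let $\pi^+\in\Pi_{l+1}$ be obtained by deleting the records of layer $l$.

For favourable data, select the first rich agent of each cell and its $k'$ isolated samples with the smallest bins. This defines a list $\pi(\hat a)\in\Pi_1$ that depends only on $\hat a$.

A cell has at most $H(sq)^{k'}\le n^{7k}$ records, and the layers after $l$ have at most $Lm_l/\eta$ cells. By (14), $|\Pi_{l+1}|\le e^{bm_l/8}$. For $0\le l\le L$, Lemma 2(i) thus gives a code
$$C_l:\Pi_{l+1}\to\{\pm(bm_l)^{-1/2}\}^{bm_l}$$
whose words are at mutual distance at least $1$. The block $C_l(\pi)_c\in\mathbb R^b$ of a cell $c$ has norm $m_l^{-1/2}$.

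Set $R_l:=4\Gamma^{l-L}$. At each value $\hat a$ that favourable data can produce, let $G^0$ assign $R_0C_0(\pi(\hat a))_c$ to the first agent of each cell $c$ of layer $0$, and zero to the others. These values of $\hat a$ form a finite $(\alpha/s)$-separated set. Lemma 2(ii) extends $G^0$ to a function of $a$ alone, bounded by $R_0$, with Lipschitz constant
$$2R_0s/\alpha=32\,\Gamma^{-L}sq\sqrt N\le32/\sqrt n\le\theta$$
for large $n$.

*Step 3: amplification.* Fix $1\le l\le L$ and $\xi\in\Xi$. For $\pi\in\Pi_l$, define $\psi_l(R_{l-1}C_{l-1}(\pi),\xi)$ by assigning
$$\frac{sR_l}{k'}\,\mathbf 1_{\{\xi\in E_c\}}\,C_l(\pi^+)_c\tag{16}$$
to agent $i_c$ in each cell $c$ of layer $l$, and zero to the other agents. The sets $E_c$ are disjoint, so at most one block is nonzero. By (15), the norm of this vector is at most
$$\frac{sR_l}{k'\sqrt{m_l}}\le\frac{\theta R_{l-1}}{2\sqrt H}.$$
The points $R_{l-1}C_{l-1}(\pi)$ are $R_{l-1}$-separated. Lemma 2(ii) extends $\psi_l(\cdot,\xi)$ with the same bound and with Lipschitz constant $\theta/\sqrt H$. Set
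$$G^l(x,\xi):=\psi_l(\Sigma_{l-1}(z^{l-1}),\xi).$$
This completes the definition of $G$, which does not depend on the realized data.

*Step 4: the assumptions.* The mappings $G^0,G^1,\dots,G^L$ are $\theta$-Lipschitz functions of the disjoint groups of variables $a,z^0,\dots,z^{L-1}$, respectively. The rest of $G$ is constant in $x$. Hence $G(\cdot,\xi)$ is $\theta$-Lipschitz, and no $G_i$ depends on $x_i$. For large $n$,
$$\|G\|\le\frac12+R_0+\frac1{2\sqrt H}\sum_{l=1}^LR_{l-1}\le\frac12+\frac4{n^7}+\frac2{\sqrt H}\le1.$$
Standing Assumption 2 therefore holds with the stated constants, and $\|x^\star\|\le1$.

*Step 5: proof of (i).* Order the variables in groups, starting with all those outside $z^0,\dots,z^L$ and continuing with $z^0,\dots,z^L$. Each group of components of $\hat G$ depends only on earlier groups. Thus $x=\hat G(x)$ has exactly one solution. Algorithm 1 reads
$$y=(1-\gamma)x+\gamma\hat G(x),\qquad x^+=(1-\gamma+\gamma^2)x-\gamma^2\hat G(x)+\gamma\hat G(y).$$
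Suppose that $x$ and $y$ converge to $\hat x$ in all earlier groups. In the current group, the last two terms then converge to $(\gamma-\gamma^2)\hat x$. Since $0<1-\gamma+\gamma^2<1$, both $x$ and $y$ converge to $\hat x$ in that group too. Induction proves (i).

*Step 6: proof of (ii).* Let the data be favourable, and put $\pi_1:=\pi(\hat a)$ and $\pi_{l+1}:=\pi_l^+$. We claim that, for $0\le l\le L$, the vector $\hat z^l$ has one nonzero block per cell and
$$\Sigma_l(\hat z^l)=R_lC_l(\pi_{l+1}).$$
For $l=0$ this is the definition of $G^0$. If it holds for $l-1$, then $G^l(\hat x,\xi)$ is given by (16) with $\pi=\pi_l$. Exactly $k'$ samples of agent $i_c$ belong to $E_c$. Averaging (16) over that agent's dataset gives $\hat z_{i_c}=R_lC_l(\pi_{l+1})_c$, and the other blocks vanish. This proves the claim.

Consequently $\|\hat x\|\ge\|\hat z^L\|=R_L=4$. Since $\|G\|\le1$ and $\|x^\star\|\le1$,
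$$\|\mathbb B(\hat x)\|=\|\hat x-\mathbb E_\xi[G(\hat x,\xi)]\|\ge3,\qquad\|\hat x-x^\star\|\ge3.\qquad\square$$

**Remark 4.** A log-barrier does not remove the obstruction. Take $\mathcal X=[-10,10]^n$, with the term $-\varrho\ln(100-t^2)$ for each coordinate $t$ and any $\varrho\in(0,1]$. The function $\chi(t)=t+2\varrho t/(100-t^2)$ maps $(-10,10)$ bijectively onto $\mathbb R$. Its truncation $\bar\chi$ to $[-4,4]$ is $2$-Lipschitz.

Apply both entrywise, construct $G$ with $\theta/2$ in place of $\theta$, and use $G(\bar\chi(x),\xi)$ in the costs. The empirical equation $\chi(x)=\hat G(\bar\chi(x))$ is again triangular, so it has a unique solution. For favourable data this solution is $\chi^{-1}(\hat x)$, because all entries of $\hat x$ lie in $[-4,4]$. Its true residual is again $\hat x-\mathbb E_\xi[G(\hat x,\xi)]$, of norm at least $3$.

## 5. Conclusion

Whether agents share their samples changes how much data a sample-average equilibrium needs. With a common dataset, strong monotonicity gives guarantees independent of the size of the game. With private datasets, the same rate is recovered once each agent holds about $d\sqrt N$ samples, and it can fail completely below that order.

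The results have some limits. The two bounds differ by polylogarithmic factors, and by a subpolynomial factor for small $d$. The constants in the certificate are large, so its main content is the scaling. The lower bound does not cover scalar agents or very few agents, and Theorem 2 does not cover explicit barrier steps. Finally, Theorem 3 is a worst-case statement for each $s$ about reusing a sample average. It does not apply to schemes that use a fresh part of each dataset at every iteration.

## Appendix A. On the choice of the parameters

We verify (14) and (15) for $n$ large in terms of $\theta$. In both cases take $m:=\lfloor N/(H(L+1)\eta^L)\rfloor$. Condition (15) is equivalent to
$$\frac sk\le\frac\theta{12\,\Gamma}\sqrt{\frac mH}.\tag{A.1}$$

*Case $d\ge\lambda^3$.* Choose
$$\eta=1,\qquad\Gamma=2,\qquad L=\lceil7\log_2n\rceil,\qquad k=\min\{s,\lfloor b/(56L\lambda)\rfloor\}.$$
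The floor in $k$ is of order $d/\lambda^2\ge\lambda$, and $m$ is of order $N/\lambda^2\ge\lambda^2$. Both are thus positive, and (14) holds. By (13) and $N\ge\lambda^4$, we have $s/k=O(\sqrt N/\lambda^2)$. The right-hand side of (A.1) is of order $\theta\sqrt N/\lambda^{3/2}$, which is larger for large $n$.

*Case $2\le d<\lambda^3$.* Choose
$$k=1,\qquad L=\lceil\sqrt\lambda\rceil,\qquad\Gamma=e^{7\sqrt\lambda},\qquad\eta=\lceil56L\lambda\rceil .$$
Then $\eta^L=\lambda^{(3/2+o(1))\sqrt\lambda}=n^{o(1)}$, while $N\ge n/\lambda^3$. Hence $m\to\infty$, and (14) holds. The right-hand side of (A.1) equals $\sqrt N\,\lambda^{-(3/4+o(1))\sqrt\lambda}$. By (13), $s\le\sqrt N\,\lambda^{3-\sqrt\lambda}$, which is smaller for large $n$.
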